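\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\LKB}{\mathcal{L}_{\mathsf{KB}}}
\newcommand{\KBeq}{\mathsf{KB.5}}
\newcommand{\NEXPNP}{\mathrm{NEXP}^{\mathrm{NP}}}
\newcommand{\coNEXPNP}{\mathrm{coNEXP}^{\mathrm{NP}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\code}{code}

\title{Probability as Revealed by Willingness to Bet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
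\maketitle

\begin{abstract}
Van Eijck and Renne interpret two single-agent languages on finite probability models: a numerical language of linear inequalities, and a modal language in which knowledge is probability $1$ and belief is probability above a betting threshold $c$. The second language translates into the first. We ask when a numerical statement can be translated back, and when two numerical statements can at least be told apart by a statement about knowledge and belief. For every fixed rational $c\in(0,1)$, with numbers written in binary, we prove that the first problem is $\Pi_2^p$-complete and the second is $\coNEXPNP$-complete. The second is already this hard for two lists of exact probabilities of conjunctions of literals. We deduce that it is $\coNEXPNP$-complete to decide whether a provable implication of Lenzen's calculus $\KBeq$ has a Craig interpolant, although provability itself is coNP-complete.
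\end{abstract}

\section{Introduction}

De Finetti \cite{dF37} proposed to find out an agent's probabilities by observing which bets she accepts. His observer may vary the odds. If the odds are fixed, then the observer learns only which events have probability greater than some threshold $c$. Lenzen \cite{Len80} studied the resulting notion of belief for $c=\frac12$, using a theorem of Scott \cite{Sco64}. Van Eijck and Renne \cite{vER14} placed it in a framework with two languages. The language $\Lang$ has linear inequalities between probabilities, in the style of Fagin, Halpern, and Megiddo \cite{FHM90}. The language $\LKB$ has only the operators $K\varphi$, meaning $P(\varphi)=1$, and $B\varphi$, meaning $P(\varphi)>c$. Their version of Lenzen's calculus is called $\KBeq$. We need just one fact about it.

\begin{theorem}[\cite{Len80}, as formulated in {\cite[Section~5.2]{vER14}}]
\label{thm:lenzen}
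A formula of $\LKB$ is provable in $\KBeq$ if and only if it is valid in all epistemic probability models for the threshold $c=\frac12$.
\end{theorem}

Van Eijck and Renne translate $\LKB$ into $\Lang$, and they ask which systems of beliefs agree with some probability measure. We go in the opposite direction. Suppose that we have a numerical hypothesis about the agent. Can it be restated in terms of what she knows and what she will bet on? The answer cannot be read off the syntax. For $c=\frac12$, the hypothesis that the four horses in a race have equal chances can be restated: the agent will not bet on any pair of them. The same hypothesis about three horses cannot be restated. This leads to three decision problems.
\begin{description}
\item[Definability.] Given $\chi\in\Lang$, is $\chi$ equivalent to a formula of $\LKB$?
\item[Separation.] Given $\varphi,\psi\in\Lang$, is there $\theta\in\LKB$ such that $\varphi\to\theta$ and $\theta\to\lnot\psi$ are valid?
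\item[Interpolant existence.] Given a valid implication $\varphi\to\psi$ of $\LKB$, is there $\theta\in\LKB$, using only letters common to $\varphi$ and $\psi$, such that $\varphi\to\theta$ and $\theta\to\psi$ are valid?
\end{description}
We determine the complexity of all three.

\begin{theorem}[Main Result]
\label{thm:main}
Fix a rational threshold $c\in(0,1)$. Over finite single-agent epistemic probability models, with rational numbers written in binary:
\begin{enumerate}
\item definability is $\Pi_2^p$-complete;
\item separation is $\coNEXPNP$-complete;
\item interpolant existence is $\coNEXPNP$-complete.
\end{enumerate}
\end{theorem}

Validity in either language is only coNP-complete, because satisfiable formulas have models of linear size \cite{FHM90}. We show that a failure of definability always has a witness with quadratically many worlds, whereas a failure of separation may need exponentially many. In the latter case each formula has small models of its own. The large size is forced by the requirement that the two agents accept the same bets.

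To our knowledge, these problems have not been studied for threshold belief. Ibeling, Icard, Mierzewski, and Moss\'e \cite{IIMM23} compare the expressive power of comparative, additive, and polynomial probability languages, and they find that satisfiability is NP-complete for both of the first two. Moss and Pedersen \cite{MP26} continue the study of which majority judgments agree with a measure. For explicitly given weights, Elkind, Goldberg, Goldberg, and Wooldridge \cite{EGGW08} show that it is coNP-hard to decide whether two weighted voting games have the same winning coalitions. In our separation problem the weights are only partly specified, and the worlds are not listed.

The closest results concern counting. Kuijer, Tan, Wolter, and Zakharyaschev \cite{KTWZ25} ask when counting can be removed from a formula, and we take the formulation of the first two problems from them. For graded modal logic over basic modal logic, they show that definability is PSPACE-complete, like validity, and that separation is coNEXP-complete. As for interpolant existence, Kurucz, Wolter, and Zakharyaschev prove that it remains in coNP for the finitely axiomatizable extensions of $\mathsf{K4.3}$ \cite{KWZ23} and for difference logic \cite{KWZ24}. Among the logics tabulated in their survey \cite{KWZ25}, those with a higher lower bound all have a PSPACE-hard validity problem. For $\KBeq$, the complexity rises from coNP by an exponential and by a quantifier alternation.

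In Section~\ref{sec:models}, we recall the semantics and reduce the three problems to the existence of two measures that agree with one neighborhood model. This gives the exponential upper bounds.

In Section~\ref{sec:def}, we treat definability. The small witness comes from the observation that being an indicator function is a quadratic condition.

In Section~\ref{sec:sep}, we prove the lower bound for separation. Two short lists of probabilities force exponentially many worlds to carry their own names in the leading digits of their weights. The remaining digits are then made to carry out a computation.

In Section~\ref{sec:interp}, we remove the numbers from this construction and obtain the result on interpolants.

\section{Probability Models and Betting Equivalence}
\label{sec:models}

Throughout, $c=s/t$ is a fixed threshold, where $0<s<t$ and $\gcd(s,t)=1$. For a real function $\eta$ on a finite set, we write $\eta(X):=\sum_{a\in X}\eta(a)$. Hardness refers to polynomial-time many-one reductions.

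\begin{definition}[Models and Languages; \cite{vER14}]
An \emph{epistemic probability model} $\M=(W,R,V,P)$ consists of a finite nonempty set $W$, an equivalence relation $R$ on $W$, a set $V(w)$ of propositional letters for each $w\in W$, and a probability measure $P$ that is positive on every world. Let $P_w$ be $P$ conditioned on the $R$-class of $w$. The formulas and terms of $\Lang$ are
\[
\varphi::=\top\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid\tau\geq0,
\qquad
\tau::=q\mid q\cdot P(\varphi)\mid\tau+\tau,
\]
where $p$ is a letter and $q\in\Rat$. At $w$, the expression $P(\varphi)$ denotes the $P_w$-probability of the set of worlds satisfying $\varphi$. The language $\LKB$ is built from letters by Boolean connectives, $K$, and $B$. We regard it as part of $\Lang$ by reading $K\varphi$ as $P(\varphi)=1$ and $B\varphi$ as $P(\varphi)>c$.
\end{definition}

Since $P_w$ is constant on each $R$-class, only a small part of a model matters for truth at a world.

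\begin{definition}[States]
Let $\sigma$ be a finite set of letters. A \emph{$\sigma$-state} is a pair $(a,\mu)$, where $\mu$ is a probability distribution on the set $2^\sigma$ of valuations and $a\in2^\sigma$ satisfies $\mu(a)>0$. Its \emph{marginal} on $\sigma'\subseteq\sigma$ is obtained by forgetting the other letters. The $\sigma$-state of $(\M,w)$ consists of $V(w)\cap\sigma$ and the distribution of valuations under $P_w$.
\end{definition}

By induction on formulas, the truth at $(\M,w)$ of a formula with letters in $\sigma$ depends only on this state. Every state $(a,\mu)$ arises from a model: take the support of $\mu$ as $W$ and let $R=W\times W$. We therefore evaluate formulas at states. We identify a set of valuations with a Boolean formula defining it.

\begin{definition}[Betting Equivalence]
Distributions $\mu$ and $\nu$ on $2^\sigma$ are \emph{betting equivalent}, written $\mu\sim\nu$, if they have the same support and
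\[
\mu(X)>c\quad\text{iff}\quad\nu(X)>c\qquad\text{for all }X\subseteq2^\sigma.
\]
States $(a,\mu)$ and $(b,\nu)$ are betting equivalent if $a=b$ and $\mu\sim\nu$.
\end{definition}

In the terminology of \cite{vER14}, $\mu\sim\nu$ says that both measures agree with the same epistemic neighborhood model for threshold $c$.

Say that $\theta$ \emph{separates} $\varphi$ from $\psi$ if $\varphi\to\theta$ and $\theta\to\lnot\psi$ are valid. The following is the usual criterion for such problems (compare \cite{JW21,KTWZ25}), with betting equivalence in place of bisimilarity.

\begin{lemma}[Criterion]
\label{lem:criterion}
Let $\varphi,\psi\in\Lang$ have their letters in the finite sets $\sigma_1,\sigma_2$, respectively, and let $\sigma\subseteq\sigma_1\cap\sigma_2$. The following are equivalent.
\begin{enumerate}
\item No formula of $\LKB$ with letters in $\sigma$ separates $\varphi$ from $\psi$.
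\item There is a \emph{witness}: a $\sigma_1$-state satisfying $\varphi$ and a $\sigma_2$-state satisfying $\psi$ whose marginals on $\sigma$ are betting equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mu\sim\nu$, then by induction each $\LKB$-formula over $\sigma$ holds at the same points of the common support under $\mu$ and under $\nu$. So a witness excludes a separator.

Conversely, there are finitely many equivalence classes of $\sigma$-states. Each is defined by an $\LKB$-formula, namely a conjunction that specifies the actual valuation and the truth values of $KX$ and $BX$ for all $X\subseteq2^\sigma$. Take the disjunction of these formulas over the classes that contain the marginal of a state satisfying $\varphi$. If there is no witness, this disjunction is a separator.
\end{proof}

A letter that occurs in neither $\varphi$ nor $\psi$ can be replaced by $\bot$ in a separator. For separation we may thus take $\sigma=\sigma_1=\sigma_2$ to be the set of all letters in the input. Definability of $\chi$ is separation of $\chi$ from $\lnot\chi$. An interpolant for $\varphi\to\psi$ is a separator of $\varphi$ from $\lnot\psi$ in the common letters.

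\begin{example}[Equal chances]
Let $c=\frac12$, and let $\chi_n$ say that exactly one of $h_1,\dots,h_n$ holds with certainty and that each has probability $1/n$. In $\chi_4$, the numerical part can be replaced by $\bigwedge_{i<j}\lnot B(h_i\lor h_j)$. Indeed, this forces each pair of horses to have probability exactly $\frac12$. But $\chi_3$ is not definable, since the winning chances $1{:}1{:}1$ and $4{:}3{:}3$ are betting equivalent.
\end{example}

Formulas may contain nested inequalities. To handle them, let $\tau_1\geq0,\dots,\tau_m\geq0$ be the inequalities that occur as subformulas of $\varphi$. Their truth at $(a,\mu)$ does not depend on $a$. The \emph{profile} of $\mu$ is the set of indices of the true ones. The truth of $\varphi$ at $(a,\mu)$ depends only on $a$ and the profile.

Given any $\pi\subseteq\{1,\dots,m\}$, replace each outermost inequality inside $\tau_i$ by $\top$ or $\bot$, according to whether its index is in $\pi$. For a valuation $b$, let $f_i^\pi(b)$ be the value of the resulting term under the point mass at $b$. Induction on the depth of nesting shows that $\mu$ has profile $\pi$ if and only if
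\begin{equation}
\label{eq:profile}
\sum_b\mu(b)f_i^\pi(b)\geq0\ \text{ for }i\in\pi,
\qquad
\sum_b\mu(b)f_i^\pi(b)<0\ \text{ for }i\notin\pi.
\end{equation}
In particular, by guessing a profile and an actual valuation, the NP bound of \cite{FHM90} for satisfiability of unnested formulas extends to $\Lang$.

\begin{lemma}[Short Numbers]
\label{lem:short}
If there is a witness $(a,\mu),(b,\nu)$ for $\varphi$ and $\psi$, then there is one with the same supports whose probabilities are rationals of length polynomial in the sizes of $\varphi$, $\psi$, and the supports.
\end{lemma}
\begin{proof}
Keep the supports, the two profiles, and the family of believed subsets of $2^\sigma$ fixed. By \eqref{eq:profile}, this gives a solvable system of strict and weak linear inequalities, every solution of which is a witness. Replace each strict inequality $\ell>0$ by $\ell\geq\varepsilon$, for one new variable $\varepsilon\in[0,1]$. The resulting polytope has a vertex with $\varepsilon>0$. A vertex is determined by a square subsystem, so Cramer's rule gives the bound regardless of the number of inequalities.
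\end{proof}

We use the standard description of $\NEXPNP$ as the second level of the weak exponential hierarchy. A language belongs to this class if membership of $w$ can be written as $\exists u\,\forall v\,Q(w,u,v)$, where the lengths of the strings $u,v$ and the time needed to decide $Q$ are $2^{\mathrm{poly}(|w|)}$.

\begin{corollary}
\label{cor:upper}
Separation and interpolant existence belong to $\coNEXPNP$.
\end{corollary}
\begin{proof}
To recognize a negative instance, guess two states with numbers of exponential length, as Lemma~\ref{lem:short} permits. Check the two formulas, the actual valuations, and the supports of the marginals. Then check, for a universally chosen $X\subseteq2^\sigma$, that $X$ is believed in both states or in neither.
\end{proof}

\section{Definability by Knowledge and Belief}
\label{sec:def}

\subsection{Small Witnesses}

The small model argument of \cite{FHM90} moves probability onto a few worlds while preserving a few linear quantities. This can destroy betting equivalence, which concerns all events at once. For definability, however, we may take the two measures arbitrarily close together. Then only the events of probability exactly $c$ matter, and these can be controlled.

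\begin{theorem}[Quadratic Witnesses]
\label{thm:small}
Suppose that $\chi\in\Lang$ contains $m$ inequalities and is not definable. Then $\chi$ has different truth values at two betting equivalent states whose support has at most $(m+1)(2m+3)$ elements.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:criterion}, there are equivalent states $(a,\mu)$ and $(a,\nu)$ that disagree on $\chi$. Let $S$ be their support. All distributions on the segment from $\mu$ to $\nu$ are betting equivalent. By \eqref{eq:profile}, the profiles partition this segment into finitely many intervals, possibly including single points. Some two consecutive intervals give different truth values to $\chi$ at $a$. Their common endpoint $\rho$ belongs to one of them, with profile $\pi$, say. Let $\pi'$ be the profile of the other, and let $\delta=\pm(\nu-\mu)$ point into it. For all small $\varepsilon>0$, the distribution $\rho+\varepsilon\delta$ has profile $\pi'$ and is equivalent to $\rho$.

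Put $k:=2m+1$. For $b\in S$ and $\eta:S\to\Real$, define vectors in $\Real^k$ by
\[
f(b):=\bigl(1,f_1^\pi(b),\dots,f_m^\pi(b),f_1^{\pi'}(b),\dots,f_m^{\pi'}(b)\bigr),
\qquad
F(\eta):=\sum_b\eta(b)f(b).
\]
The symmetric matrices $f(b)f(b)^{\mathsf T}$, for $b\in S$, span a space of dimension at most $k(k+1)/2$. Choose $S_0\subseteq S$, containing $a$ and of size at most $k(k+1)/2+1$, whose matrices span this space. The first column of $f(b)f(b)^{\mathsf T}$ is $f(b)$. Hence there is $\delta'$, supported in $S_0$, with $F(\delta')=F(\delta)$.

By Carath\'eodory's theorem for cones, we can replace the part of $\rho$ outside $S_0$ by nonnegative weights on at most $k$ points of $S-S_0$, without changing $F$. Let $S'\supseteq S_0$ be the resulting support. Then
\[
|S'|\leq k(k+1)/2+1+k=(m+1)(2m+3).
\]
The strictly positive members of the affine space $A:=\{\eta\in\Real^{S'}\mid F(\eta)=F(\rho)\}$ form a nonempty relatively open set. Choose such a member $\rho'$ that satisfies an equation $\eta(X)=c$, with $X\subseteq S'$, only if all of $A$ satisfies it. This is possible because there are finitely many such equations.

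We claim that $\rho'(X)=c$ implies $\delta'(X)\leq0$. By the choice of $\rho'$, the functional $\eta\mapsto\eta(X)$ is constant on $A$, so it vanishes on the kernel of $F$ in $\Real^{S'}$. Thus, for some $g\in\Real^k$, the function $b\mapsto g\cdot f(b)$ is the indicator of $X$ on $S'$. The expression
\[
(g\cdot f(b))^2-g\cdot f(b)
\]
is a linear function of the matrix $f(b)f(b)^{\mathsf T}$. It vanishes on $S_0$, and therefore on $S$. So $g\cdot f$ is, on $S$, the indicator of some set $Y$. Now $\rho(Y)=g\cdot F(\rho)=\rho'(X)=c$. Since $\rho+\varepsilon\delta\sim\rho$, we have $\delta(Y)\leq0$. Hence $\delta'(X)=g\cdot F(\delta)=\delta(Y)\leq0$, as claimed.

For small $\varepsilon>0$, the function $\rho'+\varepsilon\delta'$ is positive on $S'$ and has the same image under $F$ as $\rho+\varepsilon\delta$. So $\rho'$ and $\rho'+\varepsilon\delta'$ are probability distributions with profiles $\pi$ and $\pi'$. Events with $\rho'(X)\neq c$ stay on the same side of $c$, and those with $\rho'(X)=c$ stay unbelieved by the claim. Thus $(a,\rho')$ and $(a,\rho'+\varepsilon\delta')$ are as required.
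\end{proof}

\subsection{The Complexity of Definability}

The lower bound uses a way of expressing equalities by refusals to bet.

\begin{remark}[Averaging]
\label{rem:average}
Suppose that every possible world lies in a fraction $c$ of the members of a finite list of events. Their average probability is then $c$, so none of them is believed if and only if all have probability $c$.

Suppose also that $t$ disjoint events are arranged in a cycle, and call a union of $l$ consecutive ones an \emph{arc of length $l$}. If all arcs of length $s$ have the same probability, then events $s$ places apart have the same probability. Since $\gcd(s,t)=1$, all $t$ events have the same probability.
\end{remark}

\begin{theorem}[Definability]
\label{thm:def}
For each fixed rational $c\in(0,1)$, definability is $\Pi_2^p$-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:small} and Lemma~\ref{lem:short}, an undefinable formula has a witness of polynomial length. Betting equivalence is a universal condition on subsets of its support. This gives the upper bound.

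For hardness, we reduce from the truth of $\forall u\,\exists v\,G(u,v)$, where $G$ is a conjunction of clauses, each with at most three literals on distinct variables. This problem is $\Pi_2^p$-complete \cite{Wra76}.

\emph{Linear forms.} Read a negative literal $\lnot z$ as $1-z$. For each clause, add a new existential variable $e$ and form the expression
\[
(\text{sum of the literals of the clause})-e-1.
\]
Let $v_1,\dots,v_n$ be all existential variables, old and new, and include each $v_i$ as an expression too. Each expression has the form $\ell\cdot v+b(u)$, where $\ell\in\{-1,0,1\}^n$ and $b$ is affine with integer coefficients. For Boolean $u$, the formula $G(u,\cdot)$ is satisfiable if and only if some $v\in\Int^n$ gives every expression a value in $\{0,1\}$.

Introduce a further variable $\lambda$. Make a list of the forms
\[
\pm v_1,\ \dots,\ \pm v_n,\quad\pm\lambda,\quad(t-s)\lambda,
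\]
together with the following two forms for each expression $\ell\cdot v+b(u)$:
\[
\ell\cdot v+(b(u)-s)\lambda,\qquad\ell\cdot v+(b(u)+t-s-1)\lambda.
\]
Write the list as $z_k(v,\lambda)=\ell_k\cdot v+b_k(u)\lambda$, for $k\in J$. We claim that $G(u,\cdot)$ is satisfiable if and only if
\begin{equation}
\label{eq:forms}
\text{there are real $v$ and $\lambda>0$ with $s+z_k(v,\lambda)\in\{0,\dots,t\}$ for all $k\in J$.}
\end{equation}
For the forward direction take $\lambda=1$. Conversely, the forms $v_i$ and $\lambda$ make $v$ and $\lambda$ integral, and $(t-s)\lambda$ then forces $\lambda=1$. The two forms belonging to an expression now say that its value is at least $0$ and at most $1$.

\emph{The formula.} Use a letter for each $u_i$, and letters $p_{k,r}$ for $k\in J$ and $r\in\Int/t\Int$. Call the latter \emph{cells}. The cells with a given $k$ form the cycle called \emph{block $k$}. Consider these lists of events.
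\begin{itemize}
\item For each $k$, one list with a member for each pair $(r,r')$: the arc of length $s$ starting at $r$ in block $k$, together with the arcs of length $s$ starting at $r'$ in all other blocks.
\item For each $i\leq n$, one list with a member for each $r$ and each sign $\pm$: the union, over all $k$, of the arcs of length $s\pm\ell_{k,i}$ starting at $r$ in block $k$.
\end{itemize}
Each cell lies in a fraction $c$ of the members of each list. Let $\theta\in\LKB$ say that the value of each $u_i$ is known, that it is known that exactly one cell holds, and that none of the listed events is believed.

When the cells partition the support and all cells in block $k$ have probability $\omega_k$, a set $X$ with $s+z_k$ cells in block $k$ satisfies
\begin{equation}
\label{eq:blocks}
P(X)=c+\sum_k\omega_kz_k.
\end{equation}
By Remark~\ref{rem:average} and \eqref{eq:blocks}, the refusals to bet in $\theta$ therefore say exactly that each block is uniform and that $\sum_k\omega_k\ell_k=0$. Write $b_k(u)=b_{k,0}+\sum_ib_{k,i}u_i$, and put
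\[
\chi:=\theta\land(\tau>0),
\qquad
\tau:=\sum_k\Bigl(b_{k,0}\,P(p_{k,0})+\sum_ib_{k,i}\,P(u_i\land p_{k,0})\Bigr).
\]
This formula is computable in polynomial time. Where $\theta$ holds, $\tau$ has the value $\sum_k\omega_kb_k(u)$.

\emph{True instances.} Suppose that $G(u,\cdot)$ is satisfiable for every $u$. For each $u$, choose $v$ as in \eqref{eq:forms} with $\lambda=1$, and a set $X_u$ with $s+z_k(v,1)$ cells in block $k$. If $\theta$ holds and the known value is $u$, then \eqref{eq:blocks} gives $P(X_u)=c+\tau$. So $\chi$ is equivalent to $\theta\land\bigvee_u(u\land BX_u)$.

\emph{False instances.} Suppose that $G(u,\cdot)$ is unsatisfiable, and fix this $u$. Let
\[
U:=\Bigl\{\omega\in\Real^J\Bigm|\sum_k\omega_k\,(\ell_k,b_k(u))=0\Bigr\}.
\]
The vectors $(\ell_k,b_k(u))$ include all unit vectors and their negatives, so $U$ has strictly positive members. Choose one, $\omega$, such that a vector $z\in\{-s,\dots,t-s\}^J$ is orthogonal to $\omega$ only if it is orthogonal to all of $U$. Such a vector has the form $z_k=z_k(v,\lambda)$ for real $v,\lambda$. Since \eqref{eq:forms} fails, $\lambda\leq0$.

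Obtain $\omega'$ from $\omega$ by adding a small $\varepsilon>0$ to the coordinate belonging to the form $\lambda$. If $\omega\cdot z\neq0$, then $\omega'\cdot z$ has the same sign. If $\omega\cdot z=0$, then $\omega'\cdot z=\varepsilon\lambda\leq0$. After normalization, $\omega$ and $\omega'$ define distributions on the cells, with $u$ known, which are betting equivalent by \eqref{eq:blocks}. Both satisfy $\theta$. The term $\tau$ is zero for the first and positive for the second, so $\chi$ is not definable.
\end{proof}

\section{Separation by Knowledge and Belief}
\label{sec:sep}

\begin{definition}[Assessments]
An \emph{assessment} is a conjunction of formulas $P(\alpha)=r$, where $\alpha$ is a conjunction of literals and $r\in[0,1]\cap\Rat$.
\end{definition}

We show that separation is hard even for assessments. We first find a hard problem about signs of sums. We then show that assessments can impose exponentially many comparisons on two weight functions. Finally, we use these comparisons to encode the problem about signs.

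The following version of the classical reduction to subset sum \cite{Kar72} will be used twice.

\begin{remark}[Circuits as Equations]
\label{rem:circuit}
Given a circuit of binary NAND gates, introduce a $0/1$ variable for each input and each gate, and a further $0/1$ slack variable for each gate. A gate $z$ with inputs $z',z''$ has the correct value if and only if
\[
z'+z''+2z+e=3
\]
for some value of its slack variable $e$. Multiply the $j$th equation by $8^j$ and add the equations. Every left side lies between $0$ and $5$, so there are no carries. We obtain a single equation $\sum_ih_iz_i=H$, with natural coefficients, whose $0/1$ solutions represent exactly the computations of the circuit. We may include a further equation requiring the output to be $1$. The base-$8$ digits of $h_i$ are the coefficients of $z_i$ in the separate equations.
\end{remark}

\subsection{Sign Systems}

\begin{definition}[Sign Systems]
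A \emph{sign system} has a set $I=\{0,1\}^n$ of variables, with $n\geq1$, and a set of \emph{conditions}, given by a Boolean circuit that recognizes them. Each condition has one of the forms
\[
x(X)>0,\quad x(X)<0,\quad y(X)>0,\quad y(X)<0,\quad\sgn x(X)=\sgn y(X),
\]
where $X\subseteq I$ and $1\leq|X|\leq4$. Here $\sgn$ takes the values $-1,0,1$. Let $C\subseteq I$ consist of the strings beginning with $1$. A \emph{solution} is a pair $x,y:I\to\Real$ that satisfies all conditions and also satisfies
\[
\sgn x(Z)=\sgn y(Z)\qquad\text{for every }Z\subseteq C.
\]
\end{definition}

\begin{lemma}
\label{lem:sign}
Solvability of sign systems is $\NEXPNP$-hard.
\end{lemma}
\begin{proof}
Fix a language in $\NEXPNP$ and an input $w$.

\emph{Step 1: subset sum.} The tableau construction gives a circuit of exponential size that, on input $(u,v)$, outputs $1$ exactly when $Q(w,u,v)$ fails. Its wiring is computable in polynomial time from $w$ and the number of a gate \cite[Ch.~20]{Pap94}. Apply Remark~\ref{rem:circuit}, requiring output $1$. After padding with zeros, we obtain $N=2^{\mathrm{poly}(|w|)}$ and natural numbers $a_1,\dots,a_N,b_1,\dots,b_N,H$ of at most $N$ bits such that $w$ is in the language if and only if
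\begin{equation}
\label{eq:subset}
\exists u\in\{0,1\}^N\ \forall Z\subseteq\{1,\dots,N\}:\quad
\Delta(u,Z):=\sum_iu_ia_i+\sum_{j\in Z}b_j-H\neq0.
\end{equation}
Each bit of these numbers is computable in polynomial time from $w$ and its address. This is a succinct form of the generalized subset sum problem of \cite{BKLPR02}.

\emph{Step 2: weak inequalities.} We build an auxiliary \emph{weak system}. It has variables $I_0$, a distinguished variable $o$, and a subset $C_0\subseteq I_0$. We think of variable $i$ as having the value $(x_i,y_i)\in\Real^2$. Its conditions have the forms
\[
x(X)\geq0,\quad x(X)\leq0,\quad y(X)\geq0,\quad y(X)\leq0,\quad x(X)\,y(X)\geq0,
\]
with $1\leq|X|\leq3$. A solution must also give $o$ the value $(1,1)$ and satisfy $x(Z)\,y(Z)\geq0$ for all $Z\subseteq C_0$.

We can require $x(X)=0$ or $y(X)=0$. So each coordinate of a new variable can be set to zero, or to the negative of that coordinate of an earlier variable. In particular we get variables with values $(0,0)$, $(-1,0)$, $(0,-1)$, and $(-1,-1)$. We can also form the sum of two earlier variables, distinct or not. To do so, negate each into a new variable, and require these two and a third new variable to have sum $(0,0)$.

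For $i\leq N$, introduce a variable $g_i$. Using the constants just obtained, require its value $(x,y)$ to satisfy
\[
0\leq x\leq1,\qquad0\leq y\leq1,\qquad(x-1)y\geq0,\qquad x(y-1)\geq0.
\]
The solutions are $(0,0)$ and $(1,1)$. So $g_i=(u_i,u_i)$ for a freely chosen bit $u_i$.

Horner's rule multiplies a variable by a given natural number, using one doubling and at most one addition for each bit. Using it, and running sums, introduce distinct variables $d_0,\dots,d_N$ with values
\[
d_0=\sum_i2a_ig_i-2H\,o+(1,-1),
\qquad
d_j=2b_j\,o\quad(1\leq j\leq N).
\]
Let $C_0:=\{d_0,\dots,d_N\}$. A subset of $C_0$ that omits $d_0$ has a sum with equal coordinates. The subset $\{d_0\}\cup\{d_j\mid j\in Z\}$ has the sum
\[
\bigl(2\Delta(u,Z)+1,\ 2\Delta(u,Z)-1\bigr).
\]
These coordinates have opposite signs if $\Delta(u,Z)=0$, and the same sign otherwise. Hence a solution of the weak system implies \eqref{eq:subset}. Conversely, \eqref{eq:subset} gives a solution in which $\sgn x(Z)=\sgn y(Z)$ for all $Z\subseteq C_0$.

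\emph{Step 3: strict inequalities.} We allow a tolerance so small that it cannot affect solvability, as is customary in linear programming \cite{Sch86}. Put $n_0:=2|I_0|$, and choose an even $L\geq(n_0+2)^2+2$ of magnitude $2^{\mathrm{poly}(|w|)}$. Add variables $\xi_l,\xi'_l$ for $0\leq l\leq L$, all new except that $\xi_L:=o$. The sign system has the following conditions.
\begin{enumerate}
\item Both coordinates of $\xi_l$ and $\xi'_l$ have sign $(-1)^l$. For $l<L$, both coordinates of $\xi_{l+1}+\xi_l+\xi'_l$ and of $\xi'_{l+1}+\xi_l+\xi'_l$ have sign $(-1)^{l+1}$.
\item A weak condition $x(X)\geq0$ becomes $x(X\cup\{\xi_0\})>0$, and $x(X)\leq0$ becomes $x(X\cup\{\xi_1\})<0$. Conditions on $y$ are treated likewise.
\item A weak condition $x(X)\,y(X)\geq0$ becomes $\sgn x(X\cup\{\zeta_X\})=\sgn y(X\cup\{\zeta_X\})$, with a new variable $\zeta_X$. Both coordinates of $\zeta_X+\xi_0$ must be positive, and both coordinates of $\zeta_X+\xi_1$ must be negative.
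\end{enumerate}
Every variable is named by a bounded tuple of indices of polynomial length. Encode these names as strings of a common length, so that precisely the names in $C_0$ begin with $1$. Unused strings are variables that occur in no condition. Whether a given condition is present depends only on the indices and on individual bits of $a_i,b_j,H$. So a circuit recognizing the conditions can be built in polynomial time.

Suppose that \eqref{eq:subset} holds, and take the solution found in Step~2. Give both coordinates of $\xi_l$ and $\xi'_l$ the value $(-1)^l3^{l-L}$. Give both coordinates of $\zeta_X$ the value $3^{-L}/2$ if $x(X),y(X)\geq0$, and the value $-3^{-L}/2$ otherwise. Set unused variables to zero. This solves the sign system.

Conversely, take a solution of the sign system. Both coordinates of $o$ are positive. We may rescale $x$ and $y$ separately, so assume that $o=(1,1)$. By the first group of conditions, both $|x(\xi_{l+1})|$ and $|x(\xi'_{l+1})|$ exceed $|x(\xi_l)|+|x(\xi'_l)|$, and likewise for $y$. So all coordinates of $\xi_0$, $\xi_1$, and the $\zeta_X$ have absolute value less than $\eta:=2^{2-L}$.

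Every linear condition of the weak system therefore holds up to an error of $\eta$. For each product condition, including those on subsets of $C_0$, one of the alternatives ``both sums are nonnegative'' and ``both sums are nonpositive'' holds up to an error of $\eta$. Choose such an alternative for each, and include the inequalities expressing $o=(1,1)$. We obtain a system $A\mathbf z\leq\mathbf b$ in $n_0$ unknowns, with all entries in $\{-1,0,1\}$, and a point $\mathbf z$ that violates each inequality by at most $\eta$.

If this system had no exact solution, Farkas' lemma would give $\lambda\geq0$ with $\lambda A=0$ and $\lambda\mathbf b=-1$. Choose a basic solution $\lambda$ of these equations. It has at most $n_0+1$ nonzero entries, each at most $(n_0+1)!$ by Cramer's rule. Then
\[
0=\lambda A\mathbf z\leq-1+\eta\,(n_0+2)!<0,
\]
a contradiction. So the weak system has a solution, and \eqref{eq:subset} holds.
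\end{proof}

\subsection{Probes from Assessments}

\begin{definition}[Probes]
Let $D=\{0,1\}^d$. Suppose we are given a list of subcubes $E\subseteq D$, including $D$, with natural numbers $w_E\leq w_D$. Put $S:=w_D$, and assume $S>0$. A function $p:D\to\Real_{\geq0}$ is \emph{admissible} if $p(E)=w_E$ for each listed $E$. A \emph{probe} is a pair $(r,r')\in\{0,\dots,S\}^2$. A pair $(p,q)$ of admissible functions \emph{passes} this probe if
\[
\sgn(p(X)-r)=\sgn(q(X)-r')\qquad\text{for all }X\subseteq D.
\]
\end{definition}

The next lemma adds a few worlds of prescribed probability to $D$. Adding a set of these worlds to a bet shifts the threshold for the rest of the bet, possibly by different amounts for the two agents.

\begin{lemma}
\label{lem:probe}
Given the listed subcubes, the numbers $w_E$, and a Boolean circuit whose range is a set $\mathcal R$ of probes, one can compute in polynomial time assessments $\Phi,\Psi$ on the same events, with $D$ identified with a set of valuations, such that the following hold.
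\begin{enumerate}
\item For every witness for $\Phi$ and $\Psi$, the restrictions of its two distributions to $D$, multiplied by a positive constant, form an admissible pair that passes every probe in $\mathcal R$.
\item If a strictly positive admissible pair passes every probe in $\mathcal R$, then there is a witness for $\Phi$ and $\Psi$.
\item If some $(r,r')\in\mathcal R$ has $r\neq r'$, then $\Phi\land\Psi$ is unsatisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $X$ by $D-X$ shows that passing $(r,r')$ is equivalent to passing $(S-r,S-r')$. We may therefore modify the circuit so that $\mathcal R$ is closed under this reflection. By the same replacement, an admissible pair then passes all probes as soon as
\begin{equation}
\label{eq:onesided}
p(X)>r\ \text{ iff }\ q(X)>r'\qquad\text{for all }X\subseteq D\text{ and }(r,r')\in\mathcal R.
\end{equation}

Apply Remark~\ref{rem:circuit}, and let $\Gamma$ be the set of variables of the equation. We may assume that every input feeds a gate, so that all $h_i$ are positive. The two output numbers are linear in the output bits. Hence we can compute natural numbers $e_i,e'_i$ such that
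\[
\mathcal R=\{(e(Y),e'(Y))\mid Y\subseteq\Gamma,\ h(Y)=H\}.
\]
Put $M:=S+e(\Gamma)+e'(\Gamma)+1$ and $T:=MH+S$. Extend any admissible pair to the disjoint union $D\cup\Gamma$ by
\[
p(i):=Mh_i+e_i,\qquad q(i):=Mh_i+e'_i\qquad(i\in\Gamma).
\]
Let $Z=X\cup Y$ with $X\subseteq D$ and $Y\subseteq\Gamma$. If $h(Y)>H$, then both $p(Z)$ and $q(Z)$ exceed $T$. If $h(Y)<H$, then both are less than $T$. If $h(Y)=H$, then
\[
p(Z)-T=p(X)-(S-e(Y)),\qquad q(Z)-T=q(X)-(S-e'(Y)).
\]
In view of \eqref{eq:onesided}, passing all probes is thus equivalent to each of the following statements:
\begin{align}
p(Z)>T\ \text{ iff }\ q(Z)>T&\qquad\text{for all }Z\subseteq D\cup\Gamma,\label{eq:Tone}\\
\sgn(p(Z)-T)=\sgn(q(Z)-T)&\qquad\text{for all }Z\subseteq D\cup\Gamma.\label{eq:Tsign}
\end{align}

It remains to turn the threshold $T$ into the threshold $c$. The totals $G:=p(D\cup\Gamma)$ and $G':=q(D\cup\Gamma)$ do not depend on the admissible pair. Choose an integer $\Lambda$ of polynomial length such that $c\Lambda$, $(1-c)\Lambda$, and, if $c\neq\frac12$, also $|1-2c|\Lambda$ exceed $T+G+G'$. Add two points $\ast$ and $\circ$ with the positive weights
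\[
p(\ast)=q(\ast):=c\Lambda-T,\qquad
p(\circ):=(1-c)\Lambda+T-G,\qquad
q(\circ):=(1-c)\Lambda+T-G'.
\]
Both total weights are now $\Lambda$. Consider belief under $p/\Lambda$ and $q/\Lambda$. For $Z\subseteq D\cup\Gamma$, there are four cases.
\begin{itemize}
\item $Z$ is believed under neither distribution.
\item $Z\cup\{\ast,\circ\}$ is believed under both.
\item $Z\cup\{\ast\}$ is believed under $p/\Lambda$ if and only if $p(Z)>T$, and likewise for $q$.
\item $Z\cup\{\circ\}$ is believed under $p/\Lambda$ if and only if $p((D\cup\Gamma)-Z)<T+(1-2c)\Lambda$, and likewise for $q$. If $c\neq\frac12$, the answer depends only on $c$. If $c=\frac12$, the answers for $p$ and $q$ agree whenever \eqref{eq:Tsign} holds.
\end{itemize}
So if the two distributions believe the same events, then \eqref{eq:Tone} holds. If \eqref{eq:Tsign} holds, then they believe the same events.

Use $d$ letters for the coordinates of $D$, and a marker letter for each point of $\Gamma\cup\{\ast,\circ\}$. Identify $D$ with the valuations in which all markers are false. Identify each other point with the valuation in which only its marker is true. Let $\Phi$ assign probability $w_E/\Lambda$ to each listed $E$, and $p(i)/\Lambda$ to each $i\in\Gamma\cup\{\ast,\circ\}$. Define $\Psi$ in the same way from $q$. No probability is left for the remaining valuations. So the distributions satisfying $\Phi$ and $\Psi$ are exactly the extensions $p/\Lambda$ and $q/\Lambda$ of admissible functions.

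This proves Item~1. For Item~2, strict positivity makes the supports equal, and we take $\ast$ as the actual valuation. For Item~3, some $i$ has $e_i\neq e'_i$, and the assessments give this point different probabilities.
\end{proof}

\subsection{The Complexity of Separation}

A probe cannot refer to a particular subset of $D$. It sees only the weights of a subset. We will use probes to force the weight of each small subset to identify that subset.

\begin{theorem}[Separation]
\label{thm:sep}
For each fixed rational $c\in(0,1)$, separation is $\coNEXPNP$-complete. It is hard already for pairs of mutually inconsistent assessments on the same events.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, we turn a sign system into two assessments that have a witness if and only if the system is solvable. By Lemmas~\ref{lem:criterion} and~\ref{lem:sign}, this suffices.

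\emph{Codes.} Let $I=\{0,1\}^n$ be the set of variables. Put $d:=n+5$ and $D:=I\times\{0,1\}^5$, and identify $I$ with $I\times\{00000\}$. List as $E_0,E_1,\dots$ the $O(d^4)$ subcubes of $D$ obtained by fixing at most four coordinates. With $\beta:=2^{d+2}$, define
\[
\code(X):=\sum_j|X\cap E_j|\,\beta^j\qquad(X\subseteq D).
\]
This function is additive on disjoint sets. We call the coefficient of $\beta^j$ in the base-$\beta$ expansion of a number its \emph{$E_j$-digit}. Set $w_E:=4\code(E)$ for each listed $E$, so that $S=4\code(D)$. Codes have the following two properties.
\begin{description}
\item[(small)] If $|X_0|\leq4$ and $\code(X)=\code(X_0)$, then $X=X_0$.

Indeed, any $a\notin X_0$ lies in a listed subcube disjoint from $X_0$: for each member of $X_0$, fix one coordinate at which $a$ differs from it. The corresponding digit is zero, so $a\notin X$. Thus $X\subseteq X_0$, and the $D$-digit gives $|X|=|X_0|$.

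\item[(cube)] The set $D-C$ is a union of six half-cubes. So $X\subseteq C$ if and only if the six corresponding digits of $\code(X)$ are zero.
\end{description}
Call an integer $k$ with $0<k<S/4$ \emph{bad} if one of the following holds:
\begin{itemize}
\item some digit of $k$ exceeds $2^d$;
\item for some $a\in D$, all nonzero digits of $k$ belong to subcubes containing $a$, but $k\neq\code(\{a\})$.
\end{itemize}
No code is bad. For the second clause, note that if all nonzero digits of $\code(X)$ belong to subcubes containing $a$, then the half-cube digits show that $X\subseteq\{a\}$.

\emph{Probes.} Let $\mathcal R$ consist of the following probes.
\begin{description}
\item[(P1)] $(4k+1,4k+3)$ and $(4k+3,4k+1)$, for $0\leq k<S/4$.
\item[(P2)] $(4k-1,4k+1)$, for each bad $k$.
\item[(P3)] $(4\code(X)+\alpha,\ 4\code(X)+\alpha')$, for each condition of the sign system on a set $X$, with the following offsets:
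\[
\begin{array}{c|ccccc}
\text{condition}&x(X)>0&x(X)<0&y(X)>0&y(X)<0&\text{equal signs}\\\hline
(\alpha,\alpha')&(0,-1)&(0,1)&(-1,0)&(1,0)&(0,0)
\end{array}
\]
\item[(P4)] $(4k,4k)$, for each $0\leq k\leq S/4$ in which the six digits of (cube) are zero.
\end{description}
All these pairs lie in $\{0,\dots,S\}^2$, and $S$ has polynomial length. Membership in $\mathcal R$ has certificates that can be checked in polynomial time: the type of the probe and, where needed, the point $a$ or the condition. So $\mathcal R$ is the range of a circuit, computable in polynomial time, that reads a pair and a certificate and outputs the pair if the certificate is correct. Otherwise it outputs $(0,0)$, which is in (P4).

Let $\Phi,\Psi$ be given by Lemma~\ref{lem:probe}. They are mutually inconsistent because $(1,3)\in\mathcal R$.

\emph{From a solution to a witness.} Let $x,y$ solve the sign system. Extend them to $D$ by
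\[
x(i,b):=(-1)^{b_1+\dots+b_5}x(i),\qquad y(i,b):=(-1)^{b_1+\dots+b_5}y(i).
\]
Every listed subcube $E$ leaves one of the last five coordinates free, so $x(E)=y(E)=0$. Rescale so that $\sum_a|x(a)|<1$ and $\sum_a|y(a)|<1$. Then
\begin{equation}
\label{eq:pq}
p(X)=4\code(X)+x(X),\qquad q(X)=4\code(X)+y(X)
\end{equation}
define a strictly positive admissible pair.

Both $p(X)$ and $q(X)$ are at distance less than $1$ from $4\code(X)$, so the pair passes (P1). Every other probe has both entries within distance $1$ of some $4k$, and it can fail only at a set $X$ with $\code(X)=k$. For (P2), there is no such set. For (P3), the only such set is the one in the condition, by (small), and there the probe expresses the condition. For (P4), all such sets are subsets of $C$, by (cube), and the signs of $x$ and $y$ agree on them. So the pair passes every probe, and Lemma~\ref{lem:probe} gives a witness.

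\emph{From a witness to a solution.} A witness gives an admissible pair $(p,q)$ that passes every probe. Let $X\subseteq D$ and $0\leq k<S/4$. If $p(X)\in[4k+1,4k+3]$, then the two probes in (P1) give $q(X)\geq4k+3$ and $q(X)\leq4k+1$, which is impossible. By symmetry, $q(X)$ also avoids this interval. The same probes put $p(X)$ and $q(X)$ on the same side of it. Hence there is a unique integer $\kappa(X)\in[0,S/4]$ with
\[
|p(X)-4\kappa(X)|<1\qquad\text{and}\qquad|q(X)-4\kappa(X)|<1.
\]
For disjoint $X$ and $Y$, we get $4\,|\kappa(X\cup Y)-\kappa(X)-\kappa(Y)|<3$. So $\kappa$ is additive. By admissibility, $\kappa$ agrees with $\code$ on the listed subcubes, and therefore on their complements.

By (P2), no value $\kappa(X)$ is bad. Thus all digits of all values are at most $2^d$, this being true of $0$ and $S/4$ as well. Since $\beta>2\cdot2^d$, adding two values produces no carries. If $E$ is listed and $a\notin E$, then
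\[
\kappa(\{a\})+\kappa(D-E-\{a\})=\code(D-E).
\]
The right side has $E$-digit zero, so $\kappa(\{a\})$ does too. Thus all nonzero digits of $\kappa(\{a\})$ belong to subcubes containing $a$. In particular $\kappa(\{a\})\neq S/4$, since every listed subcube has a nonzero digit in $\code(D)$. As $\kappa(\{a\})$ is not bad, it is either $0$ or $\code(\{a\})$. These values add up to $\code(D)$, so the second case holds for every $a$.

We have shown that $\kappa=\code$. Define $x$ and $y$ by \eqref{eq:pq}. Then $|x(X)|<1$ and $|y(X)|<1$ for all $X$. Each probe in (P3), applied to its own set $X$, yields the corresponding condition. The probes in (P4) yield $\sgn x(Z)=\sgn y(Z)$ for all $Z\subseteq C$. So the restrictions of $x$ and $y$ to $I$ solve the sign system.
\end{proof}

The proof also shows that Theorem~\ref{thm:small} has no counterpart for separation.

\begin{corollary}[Exponential Witnesses]
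\label{cor:large}
For each $n$, there are inseparable assessments of size polynomial in $n$ such that both states of every witness have at least $2^n$ valuations in their support.
\end{corollary}
\begin{proof}
Apply the construction to the sign system on $\{0,1\}^n$ with no conditions, which is solved by $x=y=0$. In every witness, $\kappa(\{a\})=\code(\{a\})\geq1$ for all $a\in D$. So every point of $D$ has positive probability in both states.
\end{proof}

\section{Interpolants for Belief as Willingness to Bet}
\label{sec:interp}

We now consider implications within $\LKB$. Letters that occur on only one side of an implication allow that side to convey numerical information about the common letters.

\begin{example}[No interpolant]
Let $c=\frac12$, and put
\begin{align*}
\varphi&:=B(h_1\lor r)\land\lnot B(h_2\lor r)\land K\lnot(h_2\land r),\\
\psi&:=B(h_2\lor r')\land\lnot B(h_1\lor r')\land K\lnot(h_1\land r').
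\end{align*}
The first formula implies $P(h_1)>P(h_2)$, and the second implies $P(h_2)>P(h_1)$. So $\varphi\to\lnot\psi$ is valid. Now $\varphi$ holds in a race with chances $4{:}3{:}3$ if $r$ is half of the event that the third horse wins. Likewise, $\psi$ holds in a race with chances $3{:}4{:}3$. The marginals on $\{h_1,h_2\}$ are betting equivalent, so the implication has no interpolant.
\end{example}

In fact, extra letters can convey any assessment, and can do so concisely. The idea of splitting events into equally probable parts is the one behind polarization in comparative probability \cite{KPS59,Bur10,IIMM23}. Here the equalities must themselves be expressed by bets.

\begin{lemma}[Removing the Numbers]
\label{lem:numbers}
Given an assessment $\Phi$ with letters $\sigma$, one can compute in polynomial time a formula $\Phi^*\in\LKB$, containing the letters in $\sigma$ and some new ones, such that $\Phi^*\to\Phi$ is valid and every $\sigma$-state satisfying $\Phi$ is the marginal of a state satisfying $\Phi^*$.
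\end{lemma}
\begin{proof}
Any distribution on valuations can be represented by interpreting the letters as finite unions of half-open intervals in $[0,1)$, with Lebesgue measure. Say that a formula with new letters \emph{enforces} a property if it implies the property, and if every such interpretation that has the property extends to the new letters so as to satisfy the formula. Enforcing formulas with disjoint sets of new letters can be conjoined. We enforce four kinds of properties of Boolean formulas $\alpha,\alpha',\gamma$.
\begin{enumerate}
\item $P(\alpha)=1/t$.

Use $K$ to say that $t$ new letters form a partition whose first part is $\alpha$. Arrange them in a cycle, and say that no arc of length $s$ is believed. By Remark~\ref{rem:average}, this holds exactly when all parts have probability $1/t$.

\item $P(\alpha)=P(\alpha')$.

Use new letters to partition $\alpha$ into $\alpha_1,\dots,\alpha_t$ and $\alpha'$ into $\alpha'_1,\dots,\alpha'_t$. For each $j$, require a new letter $z_j$ to be disjoint from $\alpha_j\lor\alpha'_j$, and enforce $P(\alpha_j\lor z_j)=1/t$ and $P(\alpha'_j\lor z_j)=1/t$. This implies $P(\alpha_j)=P(\alpha'_j)$ for each $j$, and hence the property.

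Conversely, if both events have probability $r$, split each into $t$ equal parts. We need $z_j$ of probability $(1-r)/t$. There is room for it, because $1-2r/t\geq(1-r)/t$ when $t\geq2$.

\item $P(\gamma)=P(\alpha)+P(\alpha')$.

With a new letter $z$, enforce $P(\gamma\land z)=P(\alpha)$ and $P(\gamma\land\lnot z)=P(\alpha')$.

\item $P(\alpha)=k/l$, where $0\leq k\leq l$.

For $k=0$, use $K\lnot\alpha$. Otherwise, the binary expansions of $k$ and $l$ give a set $A\subseteq\{1,\dots,l\}$ of $O(1+\log l)$ numbers, containing $1$, $k$, and $l$, in which each $j>1$ is a sum $j'+j''$ of smaller members. Take a new letter $e_j$ for each $j\in A$, and enforce $P(e_j)=P(e_{j'})+P(e_{j''})$ for $j>1$. Add $Ke_l$ and enforce $P(\alpha)=P(e_k)$. These requirements imply $P(e_j)=j/l$, and hence the property. Conversely, we may take $e_j=[0,j/l)$.
\end{enumerate}
Since $t$ is fixed, the first three constructions have size linear in their arguments. Let $\Phi^*$ be the conjunction of the formulas given by Item~4 for the conjuncts of $\Phi$. Its truth does not depend on the actual valuation, and any valuation of positive probability over $\sigma$ extends to one of positive probability over all the letters.
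\end{proof}

\begin{theorem}[Interpolant Existence]
\label{thm:interp}
For each fixed rational $c\in(0,1)$, interpolant existence is $\coNEXPNP$-complete. In particular, it is $\coNEXPNP$-complete to decide whether a provable implication of $\KBeq$ has a Craig interpolant in $\KBeq$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. Let $\Phi,\Psi$ be mutually inconsistent assessments on the same events, with letters $\sigma$. Form $\Phi^*$ and $\Psi^*$ with disjoint sets of new letters. Then $\Phi^*\to\lnot\Psi^*$ is valid, and its common letters are those in $\sigma$. By Lemma~\ref{lem:numbers}, $\Phi^*$ and $\Phi$ have the same consequences over $\sigma$, and so do $\Psi^*$ and $\Psi$. Hence an $\LKB$-formula over $\sigma$ is an interpolant if and only if it separates $\Phi$ from $\Psi$. Hardness follows from Theorem~\ref{thm:sep}. The statement about $\KBeq$ follows from Theorem~\ref{thm:lenzen}.
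\end{proof}

Theorems~\ref{thm:def}, \ref{thm:sep}, and~\ref{thm:interp} together give Theorem~\ref{thm:main}.

\section{Conclusion}

\paragraph{Summary}

We have measured how hard it is to pass from numerical probability to a single agent's knowledge and belief at a fixed rational threshold. Recognizing the numerical statements that can be restated is $\Pi_2^p$-complete, and a failure is visible in a model of quadratic size. Recognizing the pairs of statements that can be told apart is $\coNEXPNP$-complete, and a failure may be visible only in models of exponential size. The second problem reappears, without any numerals, as interpolant existence in $\KBeq$.

\paragraph{Open Questions for Future Work}

\begin{enumerate}
\item The assessments in Theorem~\ref{thm:sep} use binary numerals. What is the complexity of separating two assessments whose probabilities have a common denominator written in unary?

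\item We have not determined the length of the shortest definitions and separators. Does every definable formula have a definition of singly exponential length? Can nesting of $B$ make separators substantially shorter?

\item The three problems also make sense for several agents who share the measure $P$ but have different equivalence relations. A pointed model is then no longer described by one distribution on valuations, so our upper bounds do not apply. Are the problems decidable in that setting?
\end{enumerate}

\begin{thebibliography}{BKL{\etalchar{+}}02}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[BKLPR02]{BKLPR02}
P.~Berman, M.~Karpinski, L.~L. Larmore, W.~Plandowski, and W.~Rytter.
On the complexity of pattern matching for highly compressed two-dimensional texts.
\emph{Journal of Computer and System Sciences}, 65:332--350, 2002.

\bibitem[Bur10]{Bur10}
J.~P. Burgess.
Axiomatizing the logic of comparative probability.
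\emph{Notre Dame Journal of Formal Logic}, 51:119--126, 2010.

\bibitem[dF37]{dF37}
B.~de Finetti.
La pr\'evision: ses lois logiques, ses sources subjectives.
\emph{Annales de l'Institut Henri Poincar\'e}, 7:1--68, 1937.

\bibitem[EGGW08]{EGGW08}
E.~Elkind, L.~A. Goldberg, P.~W. Goldberg, and M.~Wooldridge.
On the dimensionality of voting games.
In \emph{Proceedings of AAAI}, 2008.

\bibitem[FHM90]{FHM90}
R.~Fagin, J.~Y. Halpern, and N.~Megiddo.
A logic for reasoning about probabilities.
\emph{Information and Computation}, 87:78--128, 1990.

\bibitem[IIMM23]{IIMM23}
D.~Ibeling, T.~Icard, K.~Mierzewski, and M.~Moss\'e.
Probing the quantitative--qualitative divide in probabilistic reasoning.
arXiv:2307.05659, 2023.

\bibitem[JW21]{JW21}
J.~C. Jung and F.~Wolter.
Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments.
In \emph{Proceedings of LICS}, 2021.

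\bibitem[Kar72]{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[KPS59]{KPS59}
C.~H. Kraft, J.~W. Pratt, and A.~Seidenberg.
Intuitive probability on finite sets.
\emph{Annals of Mathematical Statistics}, 30:408--419, 1959.

\bibitem[KTWZ25]{KTWZ25}
L.~Kuijer, T.~Tan, F.~Wolter, and M.~Zakharyaschev.
Separation and definability in fragments of two-variable first-order logic with counting.
arXiv:2504.20491, 2025.

\bibitem[KWZ23]{KWZ23}
A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
A non-uniform view of Craig interpolation in modal logics with linear frames.
arXiv:2312.05929, 2023.

\bibitem[KWZ24]{KWZ24}
A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
The interpolant existence problem for weak K4 and difference logic.
arXiv:2403.11255, 2024.

\bibitem[KWZ25]{KWZ25}
A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
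From interpolating formulas to separating languages and back again.
arXiv:2508.12805, 2025.

\bibitem[Len80]{Len80}
W.~Lenzen.
\emph{Glauben, Wissen und Wahrscheinlichkeit}.
Springer, 1980.

\bibitem[MP26]{MP26}
L.~S. Moss and A.~P. Pedersen.
Measurable majorities are not finitely axiomatizable.
arXiv:2606.25954, 2026.

\bibitem[Pap94]{Pap94}
C.~H. Papadimitriou.
\emph{Computational Complexity}.
Addison-Wesley, 1994.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Sco64]{Sco64}
D.~Scott.
Measurement structures and linear inequalities.
\emph{Journal of Mathematical Psychology}, 1:233--247, 1964.

\bibitem[vER14]{vER14}
J.~van Eijck and B.~Renne.
Belief as willingness to bet.
arXiv:1412.5090, 2014.

\bibitem[Wra76]{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:23--33, 1976.

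\end{thebibliography}

\end{document}
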